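\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\title{The Price of Confounding for Detecting\\ Heterogeneous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much treatment effect heterogeneity can be detected in an observational study with many covariates, no sparsity and no model for the propensity score. The baseline outcome is a combination of $p$ known features with known second moments, and the Conditional Average Treatment Effect (CATE) is a combination of $q$ of them. For a class of features that includes linear terms and pairwise interactions of independent covariates, the smallest detectable variance of the CATE is of order $(\sqrt q/n)(1+p/n)$, whenever this is below a negative power of $\log p$. A randomized experiment attains $\sqrt q/n$, so observed confounding costs the factor $1+p/n$. We construct a tuning-free test that attains the boundary and is asymptotically standard normal under the null, even when no nuisance function can be consistently estimated. For linear models with Gaussian covariates we obtain necessary and sufficient conditions for detecting a fixed amount of heterogeneity. An experiment needs $p^{1/2}$ observations. An observational study needs $p^{3/4}$ if the covariance of the covariates is known, and $p^{1-o(1)}$ if it is not. In the last case, detecting heterogeneity takes nearly as much data as learning the entire CATE.
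\end{abstract}

\section{Introduction}

Estimating the Conditional Average Treatment Effect (CATE), $\tau_0(x)=\E[Y(1)-Y(0)\mid X=x]$, takes a great deal of data when there are many covariates. Researchers therefore often start by testing whether it is constant. The premise is that the existence of heterogeneity is cheaper to establish than its shape.

\citet{yu2026} develops this idea into a test based on $\theta_0=\Var(\tau_0(X))$. The test has a standard error of order $n^{-1/2}$, and its validity is proved when the propensity score, the outcome regressions and the CATE itself are learned at the rate $o_P(n^{-1/4})$. The guarantee thus applies once the harder problem has been solved. Projection tests do not readily fill the gap. In Yu's simulations, with $50$ Gaussian covariates and a linear baseline outcome, the test of \citet{crump2008} rejects a true null $98.8\%$ of the time at $n=250$. This leaves the premise open. How much cheaper is detection than estimation, and does the saving survive when treatment is not randomized?

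We answer these questions in the model that underlies projection tests. The baseline outcome lies in the span of $p$ features, and the CATE lies in the span of $q$ of them. The coefficients may be dense, $p$ may exceed $n$, and the propensity score is any function that satisfies overlap.

First, when the second moments of the features are known, the detection boundary for $\theta_0$ is
\begin{equation}\label{eq:rho}
\rho_n=\frac{\sqrt q}{n}\Big(1+\frac pn\Big).
\end{equation}
Theorem~\ref{thm:test} gives a test with exact asymptotic size that detects every alternative with $\theta_0/\rho_n\to\infty$. Theorem~\ref{thm:lower} shows that no test does better, under a condition on the features and as long as $\rho_n$ is below a negative power of $\log p$. An experiment attains $\sqrt q/n$ whatever the value of $p$. Ignorance of the assignment mechanism therefore costs nothing in rate up to $p\asymp n$, and it costs the factor $p/n$ afterwards.

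Second, the saving can disappear when the second moments are unknown. For linear models with covariates $N(0,\Sigma)$, Theorem~\ref{thm:gauss} yields the second row of the following table of sample sizes needed to detect a fixed $\theta_0>0$. The first row follows from known results on signal detection in regression \citep{ingster2010,dicker2014}. Learning the CATE takes order $p$ observations in all four cells.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\Sigma$ known & $\Sigma$ unknown\\
\hline
Randomized experiment & $p^{1/2}$ & $p^{1/2}$\\
Unknown propensity score & $p^{3/4}$ & $p^{1-o(1)}$\\
\hline
\end{tabular}
\end{center}

Our work relates to two literatures. The first concerns tests of heterogeneity. Besides the papers above, \citet{semenova2021}, \citet{dukes2024} and \citet{lapenta2026} build tests from estimated nuisance functions, and \citet{sanchez2023} treats experiments. \citet{kennedy2024} derive minimax rates for estimating a smooth CATE and list testing as a further problem. From them and from \citet{robins2009} we take the idea that correlated perturbations of the propensity score and the baseline can imitate an effect. For discrete covariates, \citet{canonne2018} find the sample complexity of the related problem of testing conditional independence. These lower bounds split the covariate space into cells that are perturbed separately, which a linear or polynomial outcome model does not allow.

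The second literature studies dense regressions whose coefficients cannot be estimated. \citet{celentano2023} and \citet{chen2024} estimate mean outcomes and average effects when $p\asymp n$, with Gaussian covariates of known covariance and a single-index propensity score. \citet{gao2022} compare two dense regressions when $n>p$. \citet{kong2018} show that estimating explained variance with an unknown, well-conditioned covariance takes $p^{1-o(1)}$ observations, and \citet{lu2026} studies linear functionals when $p\asymp n$. Testing whether explained variance is zero still takes only $p^{1/2}$ observations, so these results do not give our lower bounds. To our knowledge, neither the boundary \eqref{eq:rho} in this model nor the second row of the table has been established before.

Section~\ref{sec:frame} sets out the model and the moment condition that we test. Section~\ref{sec:test} presents the test and its optimality. Section~\ref{sec:gauss} treats the Gaussian linear design, and Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

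\section{Framework and Identification}\label{sec:frame}

\subsection{Setup}

We observe $n$ independent copies of $O=(Y,D,X)$, where $D\in\{0,1\}$ and $Y=Y(D)$. Let $e_0(x)=P(D=1\mid X=x)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L_r$ norm and $\|\cdot\|=\|\cdot\|_2$.

The researcher specifies a dictionary $b(x)\in\R^p$ with first entry $1$. Its first $q$ entries form the vector $w(x)$ of candidate effect modifiers. Put $B=b(X)$ and $W=w(X)$. The dictionary and the law of $X$ depend on $n$, and $q\to\infty$ as $n\to\infty$. The constants $\xi\in(0,1/2)$, $M\ge12$, $\underline\sigma^2\in(0,1/2]$ and $\kappa\ge1$ are fixed.

\begin{assumption}[Unconfoundedness and Overlap]\label{a:overlap}
$D\perp(Y(1),Y(0))\mid X$, and $\xi\le e_0(X)\le1-\xi$ almost surely.
\end{assumption}

\begin{assumption}[Outcome Model]\label{a:outcome}
$\E[Y\mid D,X]=B'\beta+D\,W'\delta$ for some $\beta\in\R^p$ and $\delta\in\R^q$. Moreover, $\E Y^4\le M$ and $\Var(Y\mid D,X)\ge\underline\sigma^2$.
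\end{assumption}

\begin{assumption}[Dictionary]\label{a:dict}
(i) $\E[BB']=I_p$. (ii) $\|a'B\|_{12}\le\kappa|a|$ for all $a\in\R^p$. (iii) $P(|B|^2\ge p/\kappa)\to1$.
\end{assumption}

Part (i) amounts to knowing the second moments of the features, which can then be orthonormalized. Section~\ref{sec:gauss} shows what is lost without it. For a given dictionary and law of $X$, let $\mathcal P_n$ be the set of distributions that satisfy Assumptions~\ref{a:overlap} and~\ref{a:outcome}.

\subsection{The Target Parameter and Hypotheses}

The CATE is $\tau_0(x)=w(x)'\delta$, and its variance is $\theta_0$. We test
\[
H_0:\theta_0=0\qquad\text{against}\qquad H_1:\theta_0>0 .
\]
A sequence of tests has \emph{asymptotic level $\alpha$} if its largest rejection probability over the null distributions in $\mathcal P_n$ is at most $\alpha+o(1)$. We call heterogeneity \emph{undetectable at scale $\vartheta_n$} if, for all $\alpha,\epsilon\in(0,1)$, there is $c>0$ such that every sequence of tests of asymptotic level $\alpha$ satisfies
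\[
\limsup_{n\to\infty}\ \inf\{P(\text{reject}):P\in\mathcal P_n,\ \theta_0(P)\ge c\vartheta_n\}\le\alpha+\epsilon .
\]

The benchmark is an experiment with $e_0\equiv1/2$. There the nonconstant coordinates of $2(2D-1)YW$ have a mean vector of squared length $\theta_0$. The average of their inner products over pairs of distinct units is unbiased for $\theta_0$ and has variance $O(\theta_0/n+q/n^2)$. It therefore detects any $\theta_0\gg\sqrt q/n$.

\subsection{Identification without the Propensity Score}

An unrestricted propensity score cannot be estimated, so we use a moment that does not involve it. For a constant $c$, define
\[
\gamma(c)=\E[B(Y-cD)],\qquad g(c)=\E\big[DW\{Y-cD-B'\gamma(c)\}\big].
\]

\begin{proposition}\label{p:id}
Under Assumptions~\ref{a:overlap}--\ref{a:dict}, for every $c\in\R$,
\[
\tfrac{\xi}{2}\,\|\tau_0-c\|\le|g(c)|\le\|\tau_0-c\| .
\]
In particular, $|g(c)|^2\ge\xi^2\theta_0/4$ for all $c$, and $g$ vanishes at the true effect under $H_0$.
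\end{proposition}

The proof is in Appendix~\ref{app:id}.

\section{An Optimal Test for Heterogeneous Treatment Effects}\label{sec:test}

\subsection{The Algorithm}

When $p>n$, the sample analogue of $\gamma(c)$ has squared error of order $p/n$ and is useless for prediction. It is unbiased, however, and $g$ is linear in $\gamma$. If $\gamma$ is estimated on a separate fold, its error adds variance and no bias.

Algorithm~\ref{alg} estimates $g$ twice in this way. The first estimate chooses a direction, and the second tests it. The use of known second moments and separate folds follows \citet{robins2008} and \citet{newey2018}. Learning a direction before testing it is also the strategy of \citet{lundborg2024}.

\begin{algorithm}
\caption{Residual Moment Test}\label{alg}
\begin{algorithmic}[1]
\State Form disjoint folds $\I_0,\dots,\I_4$ of size $N=2\lfloor n/10\rfloor$.
\Statex \textbf{1. Constant effect}
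\State On $\I_0$, compute
\[
\hat\tau=\frac{\sum_iD_iY_i-(N-1)^{-1}\sum_{i\ne j}D_iB_i'B_jY_j}{\sum_iD_i-(N-1)^{-1}\sum_{i\ne j}D_iB_i'B_jD_j}.
\]
\State Set $\tilde Y_i=Y_i-\hat\tau D_i$, and $\hat\gamma_k=N^{-1}\sum_{i\in\I_k}B_i\tilde Y_i$ for $k=1,3$.
\Statex \textbf{2. Direction}
\State Set $\hat g=N^{-1}\sum_{i\in\I_2}D_iW_i(\tilde Y_i-B_i'\hat\gamma_1)$ and $A_i=D_iW_i'\hat g/|\hat g|$.
\Statex \textbf{3. Inference}
\State Let $\bar T$ and $\hat\sigma^2$ be the sample mean and variance of $A_i(\tilde Y_i-B_i'\hat\gamma_3)$ on $\I_4$.
\State Bisect $\I_4$, and let $\hat v_1,\hat v_2$ be the means of $A_iB_i$ on the two halves.
\State Let $\hat\omega^2$ be the positive part of the sample covariance of $\tilde Y_iB_i'\hat v_1$ and $\tilde Y_iB_i'\hat v_2$ on $\I_3$.
\State Reject $H_0$ if $Z=\sqrt N\,\bar T/(\hat\sigma^2+\hat\omega^2)^{1/2}$ exceeds $z_{1-\alpha}$. (Set $Z=0$ if a denominator vanishes.)
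\end{algorithmic}
\end{algorithm}

\begin{theorem}[Size and Power]\label{thm:test}
Suppose that Assumption~\ref{a:dict} holds and $p=o(n^2)$. Consider any sequence $P_n\in\mathcal P_n$.
\begin{enumerate}
\item[(i)] If $\theta_0(P_n)=0$, then $Z\xrightarrow{d}N(0,1)$, so the rejection probability tends to $\alpha$.
\item[(ii)] If $\theta_0(P_n)/\rho_n\to\infty$, then the rejection probability tends to one.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:test}. Both statements are uniform, since the sequence is arbitrary. The algorithm takes $O(np)$ operations.

For comparison, a dense baseline can be learned uniformly at the rate $o_P(n^{-1/4})$ only if $p=o(\sqrt n)$. In that range, the test of \citet{yu2026} detects $\theta_0\gg n^{-1/2}$, while Algorithm~\ref{alg} detects $\theta_0\gg\sqrt q/n$. Algorithm~\ref{alg} still attains $n^{-1/2}$ when $p\asymp q\asymp n$.

\subsection{Masking and the Detection Boundary}

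The factor $1+p/n$ comes from the noise in $\hat\gamma_k$, and one might hope to remove it by regularization. The following example shows the obstacle. Let $S=2D-1$. Let $U(X)$ and $V(X)$ be standardized combinations of baseline features and of effect modifiers, with unknown dense coefficients. Suppose that
\begin{equation}\label{eq:mask}
\E[S\mid X]=-tUV,\qquad \E[Y\mid S,X]=\lambda(U+tSV).
\end{equation}
The CATE is $2\lambda tV$, but $\E[SY\mid X]=\lambda tV(1-U^2)$. Since $U^2$ averages to one, selection cancels the association that the heterogeneity would otherwise create. To see through the cancellation one has to learn $U$, and $n$ observations explain only a fraction $n/p$ of its variance. Our proof makes this precise under the following condition.

\begin{assumption}[Two Independent Blocks]\label{a:blocks}
There are subvectors $B^\circ$ of $B$ and $W^\circ$ of $W$ that exclude the constant and have dimensions $p^\circ\ge p/\kappa$ and $q^\circ\ge q/\kappa$, such that, for large $n$:
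(i) $B^\circ$ and $W^\circ$ are independent;
(ii) $\Var(|B^\circ|^2/p^\circ)\le\kappa/\sqrt p$ and $\Var(|W^\circ|^2/q^\circ)\le\kappa/\sqrt q$;
(iii) $P\{\max_j|B_j|>(\log p)^\kappa\}\le\kappa/p^2$.
\end{assumption}

\begin{theorem}[Optimality]\label{thm:lower}
Under Assumptions~\ref{a:dict} and~\ref{a:blocks}, heterogeneity is undetectable at scale
\[
\min\{\rho_n,\ (\log p)^{-6(\kappa+1)}\}.
\]
This holds even for tests that know the entire law of $X$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bound holds for each dictionary that satisfies the assumptions, and not only for a least favorable one. Theorems~\ref{thm:test} and~\ref{thm:lower} identify the boundary up to constants whenever $\rho_n\le(\log p)^{-6(\kappa+1)}$.

For an example, let $X$ have $d$ independent, standardized, uniformly sub-Gaussian coordinates. Let $b$ list the products of at most $a$ distinct coordinates, and let $w$ list those of at most $a'$, where $1\le a'\le a$ are fixed. Assumption~\ref{a:dict} follows from hypercontractivity and the law of large numbers. Take $B^\circ$ and $W^\circ$ to be the top-degree products in disjoint halves of the coordinates. The variances in Assumption~\ref{a:blocks}(ii) are then $O(1/d)$, and they are zero for $\pm1$ covariates. The theorems thus cover $a\le2$ in general, and every $a$ for $\pm1$ covariates. With pairwise interactions in the baseline and a linear CATE, $\rho_n\to0$ requires $n\gg d^{5/4}$, whereas an experiment needs $n\gg d^{1/2}$.

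\section{The Gaussian Linear Design}\label{sec:gauss}

We now ask whether knowledge of the second moments is needed. Let $X\sim N(0,\Sigma)$ in $\R^{p-1}$ with $I\preceq\Sigma\preceq2I$, and let $b(x)=w(x)=(1,x')'$. This is the linear design in the simulations of \citet{yu2026}, with dense coefficients and any propensity score that satisfies Assumption~\ref{a:overlap}. When $\Sigma$ is unknown, $\mathcal P_n$ includes all such $\Sigma$. When it is known, we may take $\Sigma=I$.

Say that \emph{fixed heterogeneity is detectable} if, for each $\alpha$, there are tests of asymptotic level $\alpha$ whose power tends to one uniformly over $\{\theta_0\ge\vartheta\}$, for every fixed $\vartheta>0$.

\begin{theorem}[Sharp Dimension Thresholds]\label{thm:gauss}
In the Gaussian linear design:
\begin{enumerate}
\item[(i)] If $\Sigma$ is known, fixed heterogeneity is detectable if and only if $p=o(n^{4/3})$.
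\item[(ii)] If $\Sigma$ is unknown, it is detectable if and only if $\limsup\log p/\log n\le1$.
\item[(iii)] If $\Sigma$ is unknown and $p/n\to\infty$, then for every integer $r\ge2$, heterogeneity is undetectable at scale $\min\{1,\ n^{-1/2}(p/n)^{r-1/2}\}$. For $r=2$ this also holds when $\Sigma$ is known.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. In an experiment, an unknown $\Sigma$ is harmless. The pairwise statistic of Section~\ref{sec:frame} then has a mean between $\theta_0$ and $2\theta_0$, and its variance keeps the same order. Under confounding, part (iii) shows that the same ignorance raises the penalty from $p/n$ to more than any power of $p/n$, until the boundary reaches a constant.

\section{Conclusion}\label{sec:conc}

Whether a preliminary test for heterogeneity saves data depends on what is known about the design. In the Gaussian linear model, randomization reduces the required sample size from $p$ to $p^{1/2}$. Knowledge of the covariance alone reduces it to $p^{3/4}$, and Algorithm~\ref{alg} attains this with a normal critical value. With neither, no polynomial saving is possible uniformly over fixed amounts of heterogeneity.

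The results have limits. The test assumes that the outcome model is correctly specified, and it is optimal in rate but not necessarily in its constant. We have not studied it numerically. The lower bounds use non-Gaussian errors, so they leave open whether known Gaussian errors would help. We also do not know whether Assumption~\ref{a:blocks} can be removed.

\appendix
\section{Appendix: Proofs}
\renewcommand{\thelemma}{A\arabic{lemma}}
\numberwithin{equation}{section}
\setcounter{equation}{0}

Constants denoted by $C$ or implied by $\lesssim$ do not depend on $n$, $p$ or $q$. We write $I(\cdot\,;\cdot)$ for mutual information.

\subsection{Proof of Proposition~\ref{p:id}}\label{app:id}

Write $\tau_0(X)-c=W'a$, so that $|a|=\|\tau_0-c\|$. Let $R$ be the residual from the $L_2$ projection of $DW'a$ on the entries of $B$. By Assumption~\ref{a:outcome}, $\E[Y-cD-B'\gamma(c)\mid D,X]=R$, and so $g(c)=\E[DWR]$. For a unit vector $u$ we have $|u'g(c)|\le\|R\|\le|a|$. In the other direction,
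\[
a'g(c)=\|R\|^2\ge\E\Var(DW'a\mid X)\ge\xi(1-\xi)|a|^2 .
\]
Finally, $\|\tau_0-c\|^2\ge\theta_0$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}\label{app:test}

\begin{lemma}\label{l:quad}
Let $\zeta_1,\dots,\zeta_N\in\R^m$ be i.i.d.\ and centered, with $\|a'\zeta_1\|_3\le K|a|$ for all $a$. Let $Q$ be symmetric with operator norm at most one. Then
\[
\E\big|N\bar\zeta'Q\bar\zeta-\tr(Q\Cov\zeta_1)\big|\lesssim K^2(mN^{-1/3}+\sqrt m).
\]
\end{lemma}

\begin{proof}
Minkowski's inequality gives $\|\zeta_1'Q\zeta_1\|_{3/2}\le mK^2$. By the von Bahr--Esseen inequality, $N^{-1}\sum_i\zeta_i'Q\zeta_i$ is within $CmK^2N^{-1/3}$ of its mean in $L_{3/2}$. The term $N^{-1}\sum_{i\ne j}\zeta_i'Q\zeta_j$ has second moment at most $2\tr\{(Q\Cov\zeta_1)^2\}\le2mK^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Put $\Lambda^2=1+p/n$ and $s=\Lambda/\sqrt n$. Then $s\to0$ and $\rho_n=\sqrt q\,s^2$. Let $\F_k$ be generated by $\I_0,\dots,\I_k$.

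\emph{Step 1 (the constant effect).} Let $\tilde D=D-B'\E[BD]$. After division by $N$, the numerator and denominator of $\hat\tau$ have means $\E[\tilde DY]$ and $\E\tilde D^2\ge\xi/2$. Their variances are $O(s^2)$, because the first-order projections have bounded variance and $\E(D_1B_1'B_2Y_2)^2\le\E[|B|^2Y^2]\lesssim p$, and likewise with $D$ in place of $Y$. Hence $\hat\tau=\tau^*+O_P(s)$, where $\tau^*=\E[\tilde DY]/\E\tilde D^2$ is bounded and equals the constant effect under $H_0$.

From now on we condition on $\F_0$ and work on the event $|\hat\tau|\le C$. Write $g=g(\hat\tau)$ and $\gamma=\gamma(\hat\tau)$. By Proposition~\ref{p:id}, $|g|=O_P(s)$ under $H_0$, and $|g|^2\gtrsim\theta_0$ always.

\emph{Step 2 (variances).} For a unit vector $u\in\R^q$, define
\[
A=DW'u,\quad v=\E[AB],\quad\Omega=\Cov(\tilde YB),\quad\sigma^2(u,x)=\Var\{A(\tilde Y-B'x)\}.
\]
Then $|v|\le1$. By H\"older's inequality, the unit projections of $AB$ and $\tilde YB$ are bounded in $L_3$, and
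\begin{equation}\label{eq:third}
\|A(\tilde Y-B'x)\|_3\lesssim1+|x| .
\end{equation}
In particular, $|\hat\gamma_k|=O_P(\Lambda)$. The conditional variance bound gives $\Omega\succeq\underline\sigma^2I$ and $\sigma^2(u,\gamma)\ge\xi\underline\sigma^2$. Assumption~\ref{a:dict} gives
\[
\tr\Cov(AB)\ge\xi(p/\kappa)\big\{1-\kappa^2P(|B|^2<p/\kappa)^{1/2}\big\}-1\gtrsim p .
\]
Now $\sigma^2(u,x)$ is a quadratic polynomial in $x-\gamma$. Its linear coefficient is bounded, and its quadratic part has matrix $\Cov(AB)$. By Lemma~\ref{l:quad}, for $u$ independent of $\I_k$,
\begin{equation}\label{eq:sig}
\sigma^2(u,\hat\gamma_k)=\bar\sigma^2(u)+o_P(\Lambda^2),\qquad
\bar\sigma^2(u):=\sigma^2(u,\gamma)+\frac{\tr\{\Cov(AB)\Omega\}}N\asymp\Lambda^2 .
\end{equation}
The same argument applies to the average of $\sigma^2(u,\cdot)$ over the $q$ coordinate vectors $u$.

\emph{Step 3 (the direction).} We have $\E\hat g=g$ and $\Var(u'\hat g)=\{\bar\sigma^2(u)+v'\Omega v\}/N\lesssim s^2$. Therefore
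\begin{equation}\label{eq:dir}
\hat g'g=|g|^2+O_P(s|g|),\qquad|\hat g|\le|g|+O_P(\sqrt q\,s).
\end{equation}
Let $g_1=\E[\hat g\mid\F_1]$. Apply Lemma~\ref{l:quad} given $\F_1$, using \eqref{eq:third} and the averaged form of \eqref{eq:sig}. It shows that $|\hat g-g_1|^2\gtrsim qs^2$ with probability tending to one. The component of $\hat g-g_1$ along $g_1$ is $O_P(s)$. Projecting on the orthogonal complement of $g_1$ and using $q\to\infty$, we obtain
\begin{equation}\label{eq:len}
|\hat g|\gtrsim\sqrt q\,s\quad\text{with probability tending to one.}
\end{equation}

\emph{Step 4 (normality).} Condition on $\F_2$, and take $u=\hat g/|\hat g|$ and $\omega^2=v'\Omega v\lesssim1$. Then
\[
\sqrt N(\bar T-u'g)=\sqrt N\big(\bar T-\E[\bar T\mid\F_3]\big)-\sqrt N\,v'(\hat\gamma_3-\gamma).
\]
By \eqref{eq:third}, \eqref{eq:sig} and the Berry--Esseen theorem, the first term divided by $\bar\sigma(u)$ has a conditional law given $\F_3$ that tends to $N(0,1)$ in probability. The second term is $\F_3$-measurable. It is a normalized sum with bounded third moments, so its characteristic function is $e^{-\omega^2x^2/2}+o(1)$ uniformly on bounded sets. It follows that
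\[
\sqrt N(\bar T-u'g)\big/\{\bar\sigma^2(u)+\omega^2\}^{1/2}\xrightarrow{d}N(0,1).
\]

The same third-moment bounds give $\hat\sigma^2=\bar\sigma^2(u)+o_P(\Lambda^2)$. The vectors $\hat v_1,\hat v_2$ are independent of each other and of $\I_3$. They have mean $v$ and covariance at most $CI/n$. The sample covariance that defines $\hat\omega^2$ therefore equals
\[
\hat v_1'\Omega\hat v_2+o_P(|\hat v_1||\hat v_2|)=\omega^2+O_P(s)+o_P(\Lambda^2).
\]
Thus $Z=Z_0+\Delta$, where $Z_0\xrightarrow{d}N(0,1)$ and $\Delta$ is $\hat g'g/(s|\hat g|)$ times a positive factor that stays between two constants with probability tending to one.

\emph{Step 5 (conclusion).} Under $H_0$, \eqref{eq:dir} and \eqref{eq:len} give $\Delta=O_P(q^{-1/2})$, which proves (i). If $\theta_0/\rho_n\to\infty$, then $|g|^2/(\sqrt q\,s^2)\to\infty$ and $|g|/s\to\infty$. By \eqref{eq:dir}, $\Delta\to\infty$ in probability, which proves (ii).
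\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We compare two mixtures, each of which may be far from pure noise. The next lemma controls a posterior distribution through the information that it contains.

\begin{lemma}\label{l:transport}
Let $\pi=N(0,I_m/m)$, and let $\Phi$ be a $1$-Lipschitz map from $\R^m$ to a Hilbert space. Let $a,\tilde a$ be independent with law $\nu$, and put $J=\KL(\nu\|\pi)$. Then
\[
\|\E_\nu\Phi\|^2\le\big\{\E\langle\Phi(a),\Phi(\tilde a)\rangle^2\big\}^{1/2}\le3\Big(\|\E_\pi\Phi\|^2+\frac1{\sqrt m}+\frac{2J}m\Big).
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's. The middle term is the Hilbert--Schmidt norm of the second-moment operator $\E[\Phi(a)\otimes\Phi(a)]$. The transport inequality of \citet{talagrand1996} provides a coupling of $a\sim\nu$ and $z\sim\pi$ with $\E|a-z|^2\le2J/m$. Write
\[
\Phi(a)=\E_\pi\Phi+\{\Phi(z)-\E_\pi\Phi\}+\{\Phi(a)-\Phi(z)\}.
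\]
The second-moment operator of the sum is at most three times the sum of those of the terms, and the Hilbert--Schmidt norm is monotone on positive operators. The first operator has norm $\|\E_\pi\Phi\|^2$. The third has trace at most $2J/m$. The second has operator norm at most $1/m$ by the Gaussian Poincar\'e inequality, and trace at most $\frac12\E|z-\tilde z|^2=1$, where $\tilde z$ is an independent copy of $z$. Its Hilbert--Schmidt norm is thus at most $m^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to construct priors that concentrate on the null and on the stated alternative, and whose mixtures are arbitrarily close in total variation when a constant $c_0$ is small.

Put $S=2D-1$. Given a prescribed mean $\mu=\E[Y\mid S,X]$, let $Y\in\{-1,1\}$ if $|\mu|\le1/2$, and otherwise let $Y=\mu\pm1$ with equal probabilities. Then $\Var(Y\mid S,X)\ge3/4$ and $\E Y^4\le1+81\,\E\mu^4$. So Assumption~\ref{a:outcome} holds when the coefficients of $\mu$ are small. Densities and norms below refer to the law of $X$ times the uniform law of $(S,Y)$ on $\{-1,1\}^2$. Steps 1--4 treat $p\ge n$, and Step 5 treats $p<n$.

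\emph{Step 1 (priors).} Define $L$, $\varepsilon$, $t$ and $\lambda$ by
\[
L=(\log p)^{\kappa+1},\quad\varepsilon=\frac1{4L},\quad
\varepsilon^2t^2=c_0\min\Big\{\frac{p\sqrt q}{n^2},L^{-6}\Big\},\quad\lambda=\frac{\varepsilon}{1-t^2}.
\]
Note that $tL^2\le4\sqrt{c_0}$. Draw $a\sim N(0,I/p^\circ)$ and $c\sim N(0,I/q^\circ)$ independently. Let $U=a'B^\circ$ and $V=c'W^\circ$, and let $\bar U,\bar V$ be their values clipped to $[-L,L]$. The two hypotheses are
\begin{align*}
h=0:&\quad\E[S\mid X]=0,&&\E[Y\mid S,X]=\varepsilon U;\\
h=1:&\quad\E[S\mid X]=-t\bar U\bar V,&&\E[Y\mid S,X]=\lambda(U+tSV).
\end{align*}
With prior probability tending to one, $|a|\le2$ and $1/2\le|c|\le2$. For small $c_0$ and large $n$, both laws then belong to $\mathcal P_n$. We have $\theta_0=0$ when $h=0$, and $\theta_0=4\lambda^2t^2|c|^2\ge\varepsilon^2t^2$ when $h=1$.

\emph{Step 2 (product form).} If $|U|,|V|\le L$, both means are at most $1/2$ in absolute value. Expanding $(1-tSUV)\{1+Y\lambda(U+tSV)\}$ and using $\lambda(1-t^2)=\varepsilon$ shows that the density there equals
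\[
f_h=1+\varepsilon Y\bar U+hG,\qquad G=t\,(-S\,F_1H_1+SY\,F_2H_2+Y\,F_3H_3),
\]
where
\[
F_1=F_3=\bar U,\quad F_2=\lambda(1-\bar U^2),\qquad H_1=H_2=\bar V,\quad H_3=\lambda t(1-\bar V^2).
\]
Since $|\varepsilon\bar U|\le1/4$ and $|G|\le3tL^2\le1/4$, this formula defines a density everywhere. Under the joint law of $(a,c,X)$, Assumption~\ref{a:blocks}(iii) and the Gaussian tail bound give $P(|U|\vee|V|>L)\lesssim p^{-2}$. Replacing the true laws by $f_h$ therefore changes each mixture by $O(n/p^2)=o(1)$ in total variation.

Because $2\lambda L\le1$ and the dictionary is orthonormal, the maps $a\mapsto F_j$ and $c\mapsto H_j$ are $1$-Lipschitz into $L_2$. Their prior means satisfy
\begin{equation}\label{eq:means}
\|\E_aF_j\|^2\lesssim p^{-1/2},\qquad\|\E_cH_j\|^2\lesssim q^{-1/2}.
\end{equation}
Indeed, $\E_a\bar U=0$. Also $\E_aU^2=|B^\circ|^2/p^\circ$, to which Assumption~\ref{a:blocks}(ii) applies, and $\|\E_a(U^2-\bar U^2)\|^2\le\E[U^41\{|U|>L\}]\lesssim1/p$. The argument for $V$ is the same.

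Finally, $f_h=\frac12(1+2\varepsilon Y\bar U)+\frac12(1+2hG)$. The sample can thus be simulated from a first batch of $n$ draws from $1+2\varepsilon Y\bar U$ and a second batch of $n$ draws from $1+2hG$. Call these data $\mathcal D$, and let $\mathbb P_h$ be their law after mixing over $(a,c)$. The first batch has the same law under both hypotheses. Under $\mathbb P_0$, the second batch is independent of the first and has density one. It remains to bound $\TV(\mathbb P_1,\mathbb P_0)$. Let $\F_i$ be generated by the first batch and $i$ draws of the second. Expectations in Steps 3 and 4 are under $h=1$.

\emph{Step 3 (information about $a$ and $c$).} For each fixed $c$, the information that $\mathcal D$ carries about $a$ is at most the sum of the average $\chi^2$ divergences of its draws from the reference law. Since $\E_a\|F_j\|^2\lesssim1$ and $|H_j|\le L$, this sum is at most
\begin{equation}\label{eq:Ia}
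4n\varepsilon^2+4n\,\E_a\|G\|^2\lesssim n\varepsilon^2+nt^2L^2\lesssim n\varepsilon^2 .
\end{equation}
As $a$ and $c$ are independent, we also have $I(a;\mathcal D)\le I(a;\mathcal D\mid c)\lesssim n\varepsilon^2$. Put
\[
\eta=p^{-1/2}+n\varepsilon^2/p .
\]
Apply Lemma~\ref{l:transport} to the posterior of $a$ given $(\F_i,c)$. With \eqref{eq:means} and \eqref{eq:Ia}, it gives
\[
\E\big[\|\E[F_j\mid\F_i,c]\|^2\,\big|\,c\big]\lesssim\eta .
\]
The signs $S$, $SY$ and $Y$ are orthonormal, and $B^\circ$ is independent of $W^\circ$. The chain rule and the inequality $\KL\le\chi^2$ therefore yield
\begin{equation}\label{eq:Ic}
\begin{aligned}
I(c;\mathcal D)&\le\E_c\KL\big(\mathbb P_1(\cdot\mid c)\,\|\,\mathbb P_0\big)\le4\sum_{i=0}^{n-1}\E\|\E[G\mid\F_i,c]\|^2\\
&=4t^2\sum_{i=0}^{n-1}\sum_{j=1}^3\E\big[\|H_j\|^2\,\|\E[F_j\mid\F_i,c]\|^2\big]\lesssim nt^2\eta .
\end{aligned}
\end{equation}

\emph{Step 4 (averaging over $c$ gains a factor $\sqrt q$).} Let $J_i^a$ and $J_i^c$ be the KL divergences of the posteriors of $a$ and $c$ given $\F_i$ from their priors. Let $(F_j,H_j)$ and $(\tilde F_j,\tilde H_j)$ come from two independent draws of the joint posterior. By the Cauchy--Schwarz inequality and Lemma~\ref{l:transport},
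\begin{equation}\label{eq:key}
\begin{aligned}
\|\E[G\mid\F_i]\|^2&=t^2\sum_j\E\big[\langle F_j,\tilde F_j\rangle\langle H_j,\tilde H_j\rangle\,\big|\,\F_i\big]\\
&\lesssim t^2\Big(\frac1{\sqrt p}+\frac{J^a_i}p\Big)\Big(\frac1{\sqrt q}+\frac{J^c_i}q\Big).
\end{aligned}
\end{equation}
By convexity, $J_i^c$ is a nonnegative submartingale, and $\E J^c_n=I(c;\mathcal D)$. Let $T$ be the first $i$ with $J^c_i>\sqrt q$, and put $\Delta=nt^2\eta/\sqrt q$. Doob's inequality and \eqref{eq:Ic} give $\mathbb P_1(T\le n)\lesssim\Delta$.

Let $\mathbb P_*$ generate the data as $\mathbb P_1$ does up to time $T$, and from the reference law afterwards. Then $\TV(\mathbb P_1,\mathbb P_*)\lesssim\Delta$. By the chain rule, \eqref{eq:key} and $\E J_i^a\lesssim n\varepsilon^2$,
\[
\KL(\mathbb P_*\|\mathbb P_0)\le4\sum_{i=0}^{n-1}\E\big[1\{T>i\}\,\|\E[G\mid\F_i]\|^2\big]\lesssim\Delta .
\]
Since $n/\sqrt p\le n^2\varepsilon^2/p+\varepsilon^{-2}$,
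\[
\Delta\le\frac{2n^2\varepsilon^2t^2}{p\sqrt q}+\frac{t^2}{\varepsilon^2}\lesssim c_0 .
\]
Pinsker's inequality gives $\TV(\mathbb P_1,\mathbb P_0)\lesssim\sqrt{c_0}$. As $\rho_n\le2p\sqrt q/n^2$, this settles the case $p\ge n$.

\emph{Step 5 (the case $p<n$).} Here $\rho_n\le2\sqrt q/n$, and the classical second-moment argument applies. Let $e_0\equiv1/2$ and $\vartheta=c_0\sqrt q/n$. Take $\mu=0$ under the null. Under the alternative take $\mu=SV$, where $V=\{\vartheta/(q-1)\}^{1/2}\sum_{j=2}^q\pm W_j$ with independent uniform signs. Then $\theta_0=4\vartheta$.

Let $\bar V$ be $V$ clipped to $[-1/2,1/2]$. Passing to the density $1+SY\bar V$ costs at most $nP(|V|>1/2)\lesssim n\vartheta^2\le c_0^2$ in total variation. Since $|V-\bar V|\le4|V|^3$, two independent draws of the signs satisfy $\langle\bar V_1,\bar V_2\rangle\le\langle V_1,V_2\rangle+C\vartheta^2$. Hence the mixture obeys
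\[
1+\chi^2=\E(1+\langle\bar V_1,\bar V_2\rangle)^n\le\exp\Big\{\frac{n^2\vartheta^2}{2(q-1)}+Cn\vartheta^2\Big\}\le e^{Cc_0^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

The lower bound places the masking of \eqref{eq:mask} at the end of a chain of hidden directions, which the unknown covariance links together. We analyze it by information percolation \citep{pw2018,abbe2020}, using the $\chi^2$ criterion of \citet{makur2018} to compare experiments.

Fix $r\ge2$; constants may now depend on $r$. Choose $r$ disjoint blocks of $m=\lfloor(p-1)/r\rfloor$ coordinates, and attach an independent uniform sign to each coordinate. Let column $l$ of the matrix $\mathbf U$ equal these signs divided by $\sqrt m$ on block $l$, and zero elsewhere. Then $\mathbf U'\mathbf U=I_r$. For a multi-index $k\in\mathbb N_0^r$, let $\mathrm{He}_k$ be the orthonormal Hermite polynomial, and put $|k|=\sum_lk_l$ and $\mathrm{wt}(k)=\sum_llk_l$. Let $\mathbf e_l$ be the $l$th unit vector.

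\begin{lemma}\label{l:chain}
Let $f_0(z,y),f_1(z,y)\ge1/4$ be densities with respect to $N(0,I_r)\otimes\Upsilon$, where $\Upsilon$ is a probability measure. Let $a_k$ and $d_k$ be the squared $L_2(\Upsilon)$ norms of the $k$th Hermite coefficients of $f_0$ and $f_1-f_0$, except that $a_0:=0$. Suppose that $16\sum_k|k|^2(a_k+d_k)\le1$, and that:
\begin{enumerate}
\item[(a)] $f_0$ does not depend on $z_r$, and $a_kk_l>0$ implies $\mathrm{wt}(k)\ge2l-1$;
\item[(b)] $d_k>0$ implies $\mathrm{wt}(k)\ge2r-1$.
\end{enumerate}
Let $\mathbb P_h$ be the law, mixed over $\mathbf U$, of $n$ draws with density $f_h(\mathbf U'x,y)$ relative to $N(0,I_{p-1})\otimes\Upsilon$. If $\eta=n/m\le1/2$, then
\[
\TV(\mathbb P_0,\mathbb P_1)^2\le4\eta+32\,n\eta^{2r-1}\Big\{\sum_{k:\,k_r=0}d_k+16\Big(\sum_k|k|d_k\Big)^2\Big\}.
\]
\end{lemma}

\begin{proof}
Let $h$ be a uniform bit, and call $\omega=(h,\mathbf U)$ the state.

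\emph{Step 1 (a more informative experiment).} A list $J$ of type $k$ has $k_l$ slots for block $l$, each filled with an independent uniform coordinate of that block. Let $\chi_J$ be the product of the signs in the list. Define an auxiliary observation as follows. With probability $16a_k$ it is a \emph{plain check}, which reports a list of type $k$ and $\chi_J$. With probability $16d_k$ it is a \emph{marked check}, which reports a list of type $k$ together with $\chi_J$ if $h=1$, and with a fresh uniform sign if $h=0$. Otherwise it is blank. The kind of check is observed.

Take two laws $\pi,\tilde\pi$ of the state. With $\sigma=\pi-\tilde\pi$, put
\[
\mathcal E=\sum_ka_k\,\E_J\Big(\sum_\omega\sigma_\omega\chi_J\Big)^2+\sum_kd_k\,\E_J\Big(\sum_\omega\sigma_\omega h\chi_J\Big)^2,
\]
where $J$ has type $k$. For two sign patterns, Mehler's formula gives
\[
\E[\mathrm{He}_k(\mathbf U'X)\,\mathrm{He}_{\tilde k}(\tilde{\mathbf U}'X)]=1\{k=\tilde k\}\prod_l(\mathbf U'\tilde{\mathbf U})_{ll}^{k_l}=1\{k=\tilde k\}\,\E_J[\chi_J\tilde\chi_J]
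\]
under $X\sim N(0,I)$. The two mixtures of one original observation thus have squared $L_2$ distance at most $2\mathcal E$. Their densities are at least $1/4$, so their $\chi^2$ divergence is at most $8\mathcal E$. For an auxiliary observation, take densities relative to the law in which the reported sign is uniform. They are at most $2$, and the two mixtures have squared distance $16\mathcal E$. Their $\chi^2$ divergence is thus at least $8\mathcal E$.

This ordering holds for all $\pi,\tilde\pi$. It passes to KL divergences through the identity
\[
\KL(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-x)P+xQ\big)\,\frac{dx}x .
\]
Now replace the original observations by auxiliary ones, one at a time. Given the others, the information about $h$ in one observation is an average of KL divergences between mixtures over the state. So no replacement decreases the total information. By Pinsker's inequality,
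\[
\TV(\mathbb P_0,\mathbb P_1)^2\le2I(h;\text{original data})\le2I(h;\text{auxiliary data}).
\]

\emph{Step 2 (relations).} The kinds and lists of the checks are independent of the state. Call a set of checks a \emph{relation} if every coordinate occurs an even number of times in its lists. Given the kinds and lists, the product of the reported signs in a set has mean one if the set is a relation and mean zero otherwise. The only exception is that under $h=0$ the mean is zero whenever the set contains a marked check. The reported signs therefore have the same law under both hypotheses unless some relation contains a marked check. The probability of that event bounds the information about $h$.

Form the bipartite multigraph that joins each check to the coordinates in its list. A cycle through $j\ge1$ checks uses an ordered pair of slots in each, and requires $j$ independent coincidences of probability at most $1/m$. The expected number of ordered pairs of slots in one observation is at most one. So a cycle exists with probability at most $\sum_{j\ge1}\eta^j\le2\eta$.

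\emph{Step 3 (trees).} Suppose that there is no cycle and that a relation contains a marked check. Pair each slot of this check with a slot that holds the same coordinate in another check of the relation. Repeat with the remaining slots of each new check. Since the graph is a forest, the checks reached are distinct and the process ends. The result is a finite tree with a marked root in which every slot is paired exactly once.

Each observation in such a tree can be chosen in at most $n$ ways, and each pairing has probability $1/m$. The expected number of trees is therefore at most $16n\sum_kd_kx^k$. Here $x^k=\prod_lx_l^{k_l}$, and $x$ is the increasing limit, starting from zero, of the iteration
\[
x_l\ \longmapsto\ 16\eta\sum_{k:\,k_l\ge1}(a_k+d_k)\,k_l\,x^{k-\mathbf e_l},
\]
whose iterates count the subtrees of bounded depth that hang from a slot in block $l$.

Set $\bar x_l=\eta^l$ for $l<r$, and $\bar x_r=16\eta^r\sum_k|k|d_k\le\eta^r$. By (a) and (b), each nonzero term has $\bar x^{k-\mathbf e_l}\le\eta^{\mathrm{wt}(k)-l}\le\eta^{l-1}$, and only the $d_k$ contribute when $l=r$. So the iteration maps $\bar x$ to a vector below $\bar x$, and hence $x\le\bar x$. By (b),
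\[
\sum_kd_k\bar x^k\le\eta^{2r-1}\Big\{\sum_{k_r=0}d_k+16\Big(\sum_k|k|d_k\Big)^2\Big\}.
\]
Adding the bounds for cycles and trees completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We first prove (iii). The task is to meet conditions (a) and (b) while keeping the covariates exactly Gaussian, the outcome model exactly linear and the overlap strict.

\emph{Step 1 (bounded moment corrections).} We use a device similar to that of \citet{dks2017}. Let $\phi_0=1$. For $1\le j\le2r$, choose $\phi_j\in C_c^\infty(\R)$ with the parity of $j$, such that $\E[\phi_j(Z)\mathrm{He}_i(Z)]=1\{i=j\}$ for $0\le i\le2r$ and $Z\sim N(0,1)$. An even bump function times a suitable polynomial has these properties. For $F$ on $\R^r$ with Hermite coefficients $F_k$, let
\[
\Pi F(z)=\sum_{|k|\le2r}F_k\prod_l\phi_{k_l}(z_l).
\]
Then $\Pi F$ and $F$ have the same coefficients up to degree $2r$, and $\sup|\Pi F|\lesssim\|F\|$. Moreover, $\Pi$ commutes with $z_r\mapsto-z_r$, and $\Pi F$ is free of $z_r$ if $F$ is.

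Let $\nu$ be the standard logistic density, and define $K$ and $R$ by
\[
K(\mu,y)=\frac12+\frac{\nu(y-2\mu)}{2\nu(y)}=1+\mu\tanh(y/2)+R(\mu,y).
\]
Then $K(\mu,\cdot)\nu$ is a density with mean $\mu$, and $\int R\nu\,dy=\int yR\nu\,dy=0$. All derivatives of $\log\nu$ are bounded. Hence $|\partial_\mu^jK|\le C_je^{2|\mu|}$ and $|R|\lesssim\mu^2e^{2|\mu|}$, uniformly in $y$.

\emph{Step 2 (construction).} For small $\varepsilon>0$ and $t$, define
\[
\Gamma=I_r+\varepsilon\sum_{l=1}^{r-2}(\mathbf e_l+\mathbf e_{l+1})(\mathbf e_l+\mathbf e_{l+1})',\qquad
E=\mathbf e_{r-1}\mathbf e_r'+\mathbf e_r\mathbf e_{r-1}' .
\]
Note that $\Gamma=I$ when $r=2$. Let $\varrho\ge(\det\Gamma)^{-1/2}$ be the density of $N(0,\Gamma)$ relative to $N(0,I_r)$. For $S=\pm1$, put
\[
T(z)=\varrho(z)(\Gamma^{-1}z)_{r-1}z_r,\qquad\varrho_S=\varrho+St\,\Pi T,\qquad\beta_S=\varepsilon(\Gamma+StE)^{-1}\mathbf e_1,
\]
\[
f^{(t)}(z,S,y)=\varrho_S(z)K(\beta_S'z,y)-\Pi\big[\varrho_S(\cdot)R(\beta_S'\,\cdot\,,y)\big](z).
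\]
Let $\Upsilon$ be the uniform law of $S$ times $\nu(y)\,dy$. Both $\Pi$ terms tend to zero uniformly as $(\varepsilon,t)\to0$. So $f^{(t)}\ge\varrho_S/3\ge1/4$ for small $(\varepsilon,t)$.

Integrating out $y$ shows that $(z,S)$ has density $\varrho_S$. Under $f^{(t)}(\mathbf U'x,S,y)$, therefore, $X$ is Gaussian with covariance $I+\mathbf U(\Gamma-I)\mathbf U'$, which lies between $I$ and $2I$. The propensity score $\varrho_{+1}/(2\varrho)$ is uniformly close to $1/2$. The conditional mean of $y$ is exactly $\beta_S'\mathbf U'X$. Its conditional variance is at least $\frac13\cdot\frac{\pi^2}3>1$, and its fourth moment is close to $7\pi^4/15<48$. With $Y=y/\sqrt2$ and $D=(1+S)/2$, this law belongs to $\mathcal P_n$.

At $t=0$ we have $\theta_0=0$. In general,
\[
\beta_{+1}-\beta_{-1}=-2\varepsilon t\,(\Gamma^{-1})_{r-1,1}\,\mathbf e_r+O(t^3),\qquad(\Gamma^{-1})_{r-1,1}=\frac{(-\varepsilon)^{r-2}}{\det\Gamma}\ne0 .
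\]
So for each fixed small $\varepsilon$ there is $c_\varepsilon>0$ with $\theta_0\ge c_\varepsilon t^2$ for all small $t$.

\emph{Step 3 (conditions (a) and (b)).} Take $f_0=f^{(0)}$ and $f_1=f^{(t)}$. Clearly $f_0$ is free of $z_r$. The weight conditions are automatic when $|k|\ge2r$. Multiplication by a linear function shifts Hermite degrees by one. So in degrees below $2r$, $f^{(t)}$ has the same coefficients as
\begin{equation}\label{eq:ideal}
(\varrho+StT)\{1+\tanh(y/2)\,\beta_S'z\}.
\end{equation}
We read these from the generating function $F^\sharp(u)=\E F(Z+u)=\sum_kF_ku^k/\sqrt{k!}$, where $Z\sim N(0,I_r)$. It satisfies
\[
\varrho^\sharp(u)=e^{u'(\Gamma-I)u/2},\qquad\{(\beta'z)F\}^\sharp=(\beta'u+\beta'\nabla)F^\sharp,
\]
and hence $T^\sharp=u_{r-1}u_r\varrho^\sharp$. Since $(\Gamma+StE)\beta_S=\varepsilon\mathbf e_1$, the generating function of \eqref{eq:ideal} is
\[
e^{u'(\Gamma-I)u/2}\Big[1+\varepsilon u_1\tanh(y/2)+St\,u_{r-1}u_r\{1+\tanh(y/2)\,u'\Gamma\beta_S\}\Big].
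\]
At $t=0$, each monomial is a product of factors of the form $u_1$, $u_j^2$ and $u_ju_{j+1}$. Any such factor that contains $u_l$ has weight at least $2l-1$, which gives (a). Every term that depends on $t$ is a multiple of $u_{r-1}u_r$, which gives (b).

\emph{Step 4 (sizes of the coefficients).} Near $(\varepsilon,t)=0$, all derivatives of $f^{(t)}$ in $(\varepsilon,t,z)$ up to order three are bounded by $Ce^{|z|^2/8}$, uniformly in $(S,y)$. At $(\varepsilon,t)=0$ the function is identically one. The identity $\sum_k|k|^2F_k^2=\|\nabla F\|^2+\|\nabla^2F\|^2$ then gives
\[
\sum_k|k|^2a_k\lesssim\varepsilon^2,\qquad\sum_k|k|^2d_k\lesssim t^2 .
\]
The construction is invariant under $(t,z_r)\mapsto(-t,-z_r)$. So the average of $f^{(t)}$ over $z_r$ is even in $t$, and $\sum_{k_r=0}d_k\lesssim t^4$. Fix $\varepsilon$ small enough for Lemma~\ref{l:chain} to apply. It yields
\[
\TV(\mathbb P_0,\mathbb P_1)^2\lesssim n/p+t^4\,n\,(n/p)^{2r-1}.
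\]
The choice $t^2=c_0\min\{1,n^{-1/2}(p/n)^{r-1/2}\}$ with small $c_0$ proves (iii).

\emph{Step 5 (part (i), and necessity in (ii)).} If $\Sigma=I$ and $p=o(n^{4/3})$, then $\rho_n\to0$ and Theorem~\ref{thm:test} applies. If $p\gtrsim n^{4/3}$ along a subsequence, the scale in (iii) with $r=2$ is bounded away from zero there, so fixed heterogeneity is not detectable. If $\Sigma$ is unknown and $p\ge n^{1+a}$ along a subsequence for some $a>0$, the same follows from (iii) with $a(r-1/2)\ge1/2$.

\emph{Step 6 (sufficiency in (ii)).} We use polynomial approximation of a matrix inverse, as in \citet{kong2018}. For $d=0,1$, let $M_d=\E[1\{D=d\}BB']$ and $v_d=\E[1\{D=d\}BY]$, and let $M_2=\mathrm{diag}(0,\Sigma)$. Then
\[
\theta_0=(M_1^{-1}v_1-M_0^{-1}v_0)'M_2(M_1^{-1}v_1-M_0^{-1}v_0).
\]
The $v_d$ are bounded, and the spectra of $M_0$ and $M_1$ lie in $[\xi,2]$. Truncate the series $M_d^{-1}=\frac12\sum_{i\ge0}(I-M_d/2)^i$. This approximates $\theta_0$, uniformly and to any fixed accuracy, by a fixed linear combination of terms $v'A_j\cdots A_1\tilde v$ with $v,\tilde v\in\{v_0,v_1\}$ and $A_i\in\{M_0,M_1,M_2\}$.

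Estimate each factor by a sample mean on its own fold. The product is unbiased. We have $\Cov(\hat v_d)\preceq CI/n$, and $\Cov(\hat A_ix)\preceq C|x|^2I/n$ for fixed $x$. Let $x_0$ be the estimate of $\tilde v$, and let $x_i=\hat A_ix_{i-1}$. By induction,
\[
\Cov(x_i)\preceq C(1+p/n)^iI/n,\qquad\E|x_i|^2\le C(1+p/n)^{i+1},
\]
with constants that depend on $j$. Hence $\Var(\hat v'x_j)\le C(1+p/n)^{j+1}/n$. This tends to zero for each fixed $j$ when $p\le n^{1+o(1)}$. Letting the truncation order grow slowly gives a uniformly consistent estimator of $\theta_0$. The test that rejects when it exceeds a threshold tending slowly to zero has the required size and power.
\end{proof}

\end{document}
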